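# EXACT RATE EXPONENTS FOR THE SECOND PIRONNEAU–POLAK METHOD OF FEASIBLE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

The second feasible directions method of Pironneau and Polak uses only the $\varepsilon$-active constraints, and reduces $\varepsilon$ when the predicted decrease in cost is less than $\varepsilon^q$. With $q=2$ it converges linearly on $C^2$ convex problems which have a strictly feasible point and a cost that is strongly convex near the solution. We show that this fails for every $q\in[1,2)$, and we find the supremum of the numbers $p$ for which the cost error after $i$ iterations is always $O(i^{-p})$. It is $2$ for $q=1$ and $3q/(2-q)$ for $1<q<2$. If the active constraint gradients are linearly independent, it is $4q/(2-q)$ throughout $[1,2)$. For $q=1$ the exponent $2$ is approached, along subsequences and for specially chosen initial data, by problems of increasing dimension with a quadratic cost and five affine or convex quadratic constraints.

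## 1. INTRODUCTION

A method of feasible directions which ignores all but the nearly active constraints needs a rule for deciding what "nearly" means, since otherwise it may jam (Zoutendijk [9], Wolfe [8]). In the algorithm of Pironneau and Polak [6] the rule contains an integer $q\ge1$: the tolerance $\varepsilon$ is kept as long as the direction finding subproblem has value at most $-\varepsilon^q$. They analyze the Zoutendijk procedure 1 with $q=1$, but they prove linear convergence of their own $\varepsilon$-active method, PP2, with $q=2$ ([6], Theorem 4.3). Chaney [2] extended their rate theorems to certain nonconvex problems.

Sublinear examples are known for several related methods. They were given for the Frank–Wolfe method by Canon and Cullum [1] and, on strongly convex sets, by Halbey et al. [4], and for the Topkis–Veinott method in [5]. Those methods see all the constraints, so the examples say nothing about the tolerance rule. We know of no earlier sublinear lower bound for PP2.

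This paper shows that the value $q=2$ in the theorem of [6] cannot be lowered, and determines the worst-case rate exponent for every real $q\in[1,2)$. The argument of [6], with $q$ left free, gives the exponent $2q/(2-q)$. We shall see that this is sharp at $q=1$ and nowhere else in the interval: the true exponent is $2$ at $q=1$, but tends to $3$ as $q\downarrow1$. The reason for the jump is that, for $q>1$, a constraint with a positive multiplier eventually cannot leave the $\varepsilon$-active set during a short step, while for $q=1$ it can.

Section 3 contains the upper bounds. Sections 4 and 5 contain the matching examples.

## 2. PRELIMINARIES

We consider the problem

2.1 $$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n,$$

under the hypotheses of [6].

**2.2 Assumptions.**

(i) The functions $f^0,\dots,f^m$ are convex and $C^2$.

(ii) Some point satisfies all the constraints strictly.

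(iii) There is a unique solution $\hat z$, and the Hessian of $f^0$ is positive definite at $\hat z$. ¤

Put $s_j=-f^j$ for $j\ge1$, $s_0=0$, and
$$\Delta(z)=f^0(z)-f^0(\hat z),\qquad I(z,\varepsilon)=\{j\ge1\mid s_j(z)\le\varepsilon\},\qquad \hat I=I(\hat z,0).$$
We call the problem *regular* if the vectors $\nabla f^j(\hat z)$, $j\in\hat I$, are linearly independent. The direction finding subproblem is

2.3 $$-\varphi(z,I)=\min_h\Big\{\tfrac12\|h\|^2+\max_{j\in I\cup\{0\}}\big[\langle\nabla f^j(z),h\rangle-s_j(z)\big]\Big\}.$$

**2.4 Algorithm** (method PP2 of [6], with $q$ real).

*Step 0:* Choose $q\ge1$, $\beta\in(0,1)$, $\bar\varepsilon>0$ and a feasible $z_0$. Set $i=0$, $\varepsilon=\bar\varepsilon$.

*Step 1:* Stop if $\varphi(z_i,I(z_i,0))=0$.

*Step 2:* While $\varphi(z_i,I(z_i,\varepsilon))<\varepsilon^q$, replace $\varepsilon$ by $\beta\varepsilon$.

*Step 3:* Set $\varepsilon_i=\varepsilon$ and $I_i=I(z_i,\varepsilon_i)$. Let $h_i$ solve (2.3) for $(z_i,I_i)$.

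*Step 4:* Let $z_{i+1}=z_i+\mu_ih_i$ minimize $f^0$ over the feasible points $z_i+\mu h_i$. Increase $i$ by one and go to Step 1. ¤

Write $\Delta_i=\Delta(z_i)$. Only infinite sequences need be considered. For fixed $q,\beta,\bar\varepsilon$, the *exponent* of a class of problems is the supremum of those $p$ for which $\Delta_i=O(i^{-p})$ for every problem in the class and every feasible $z_0$. The numbers $n$ and $m$ are not restricted.

**2.5 Theorem.** For every $\beta\in(0,1)$ and $\bar\varepsilon>0$, the exponents are as follows.

| Class | $q=1$ | $1<q<2$ |
|---|---|---|
| All problems satisfying (2.2) | $2$ | $3q/(2-q)$ |
| Regular problems satisfying (2.2) | $4$ | $4q/(2-q)$ |

The theorem follows from the upper bounds (3.1), (3.4), (3.6) and the examples (4.3), (4.4), (5.7). ¤

We first record the dual of (2.3). Let $U_I$ be the set of probability vectors $(u^0,\dots,u^m)$ supported in $I\cup\{0\}$. Then

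2.6 $$\varphi(z,I)=\min_{u\in U_I}\Phi(u,z),\qquad \Phi(u,z)=\sum_j u^js_j(z)+\tfrac12\Big\|\sum_j u^j\nabla f^j(z)\Big\|^2.$$

In particular, enlarging $I$ cannot increase $\varphi$. The vectors $h$ and $u\in U_I$ are optimal if and only if, for some number $t$,

2.7 $$h=-\sum_ju^j\nabla f^j(z),\qquad \langle\nabla f^j(z),h\rangle\le s_j(z)-t\quad(j\in I\cup\{0\}),$$

with equality where $u^j>0$. In that case $t=\|h\|^2+\sum u^js_j$ and $\varphi=t-\frac12\|h\|^2$. Hence $\|h\|^2\le t$ and $\varphi\le t\le2\varphi$. We write $u_i,t_i,\varphi_i$ for these quantities at $(z_i,I_i)$.

The set $Z$ of feasible points with $f^0(z)\le f^0(z_0)$ is convex and compact. Let $M\ge1$ bound all the Hessians on $Z$, and call step $i$ *short* if $\mu_i<1/M$. The letters $c,C$ denote positive constants, independent of $i$, which may change from line to line.

**2.8 Lemma.** We have $\Delta_i-\Delta_{i+1}\ge\frac12\min\{\mu_i,1/M\}\,t_i$. If step $i$ is short, then some constraint $b\notin I_i$ *blocks* it, that is, $s_b(z_{i+1})=0$, and $\Delta_i-\Delta_{i+1}\ge c\varepsilon_i\sqrt{t_i}$.

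*Proof:* For $0<\mu\le\min\{\mu_i,1/M\}$, Taylor's formula and (2.7) give
$$f^0(z_i+\mu h_i)\le f^0(z_i)-\tfrac12\mu t_i,\qquad f^j(z_i+\mu h_i)\le-\tfrac12\mu t_i\quad(j\in I_i).$$
This proves the first assertion. At the end of a short step the derivative of $f^0$ along $h_i$ is at most $-(1-M\mu_i)t_i<0$. So the step is stopped by a constraint, which cannot belong to $I_i$. Therefore $\varepsilon_i\le C\mu_i\|h_i\|\le C\mu_i\sqrt{t_i}$, and the last assertion follows. ¤

Fix a multiplier $\lambda\in U_{\hat I}$ with $\sum\lambda^j\nabla f^j(\hat z)=0$, and let $I^+=\{j\ge1\mid\lambda^j>0\}$.

**2.9 Lemma.** For $z\in Z$ and every $I$:

(a) $\|z-\hat z\|^2\le C\Delta(z)$ and $\varphi(z,I)\ge c\Delta(z)$;

(b) $s_j(z)\le C\Delta(z)$ for $j\in I^+$, and $\varphi(z,I)\le C\Delta(z)$ if $I\supset I^+$.

Moreover, $\Delta_i\le C\varepsilon_i^q$ for all $i$.

*Proof:* The first inequality holds near $\hat z$ by strong convexity, and on the rest of $Z$ by compactness. Move from $\hat z$ toward a strictly feasible point by a small fixed multiple of $\Delta=\Delta(z)$. This gives a point $z'$ with
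$$f^0(z')-f^0(z)\le-c\Delta,\qquad f^j(z')\le-c\Delta\quad(j\ge1),\qquad\|z'-z\|^2\le C\Delta.$$
By convexity, $h=\kappa(z'-z)$ with $0<\kappa\le1$ has value at most $(C\kappa^2-c\kappa)\Delta$ in (2.3). A small $\kappa$ yields (a).

Since $\hat z$ minimizes $\sum\lambda^jf^j$, we have $\sum\lambda^js_j(z)\le\Delta(z)$. Also $\|\sum\lambda^j\nabla f^j(z)\|\le M\|z-\hat z\|$. Taking $u=\lambda$ in (2.6) completes (b).

Finally, if the latest reduction of $\varepsilon$ took place at $z_k$, $k\le i$, then $(\varepsilon_i/\beta)^q>c\Delta_k\ge c\Delta_i$ by (a). If there has been no reduction, then $\varepsilon_i=\bar\varepsilon$. ¤

## 3. UPPER BOUNDS

Assumptions (2.2) are in force throughout this section. The first bound uses only the reasoning of [6].

**3.1 Theorem.** If $1\le q<2$, then $\Delta_i=O(i^{-2q/(2-q)})$. If $q\ge2$, then $\Delta_i\to0$ linearly.

*Proof:* Lemmas (2.8) and (2.9) give $\Delta_i-\Delta_{i+1}\ge c\min\{\Delta_i,\Delta_i^{1/2+1/q}\}$. For $q\ge2$ the right side is at least $c\Delta_i$. For $q<2$ it follows that $\Delta_i^{1/2-1/q}$ increases by at least a fixed amount at each step. ¤

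By (2.9b), $\varepsilon_i\to0$. A *stage* is a maximal run of indices with the same tolerance $\varepsilon$. From now on we disregard finitely many stages, so that $\varepsilon$ is small and $I_i\subset\hat I$. If each stage has at most $C\varepsilon^{-\nu}$ steps, with $\nu>0$, then summing over the stages gives $i\le C\varepsilon_i^{-\nu}$, and hence $\Delta_i=O(i^{-q/\nu})$. It is therefore enough to count the steps in a stage.

In a regular problem, every linear relation among the vectors $\nabla f^j(\hat z)$, $j\in\hat I\cup\{0\}$, is a multiple of $\lambda$, whose components have sum one. Hence, for $z$ near $\hat z$ and $u,u'\in U_{\hat I}$,

3.2 $$\Big\|\sum_j(u^j-u'^j)\nabla f^j(z)\Big\|\ge c\|u-u'\|,\qquad \|u-\lambda\|\le C\Big\|\sum_j u^j\nabla f^j(z)\Big\|+C\|z-\hat z\|.$$

Call step $i$ *slow* if it is short and $I_i\supset I^+$.

**3.3 Lemma.** Suppose that $q>1$ or that the problem is regular. Then each stage has at most $C$ steps which are not slow. Its slow steps satisfy $\varepsilon^q\le t_i\le C\varepsilon^q$ and $\sum\mu_i\le C$.

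*Proof:* The cost decreases by at most $C\varepsilon^q$ during the stage, and $t_i\ge\varepsilon^q$. Lemmas (2.8) and (2.9b) thus give the assertions on slow steps, and bound the number of steps which are not short.

If $q>1$, then $s_j(z_i)\le C\varepsilon^q\le\varepsilon$ for $j\in I^+$, so every short step is slow. If the problem is regular and $I_i\not\supset I^+$, then $\|h_i\|\ge c$ by (3.2). Such a step lowers the cost by at least $c\varepsilon\ge c\varepsilon^q$. ¤

**3.4 Theorem.** If $1<q<2$, then $\Delta_i=O(i^{-3q/(2-q)})$.

*Proof:* As in dual active set methods for quadratic programming, we show that the old multiplier remains admissible and that the new constraint improves on it.

Let $i$ be a slow step other than the last step of its stage. Since $q>1$, we have $t_i\le\varepsilon$. If $j\ge1$ and $u_i^j>0$, convexity and (2.7) give
$$s_j(z_{i+1})\le(1-\mu_i)s_j(z_i)+\mu_it_i\le\varepsilon.$$
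Thus $u_i\in U_{I_{i+1}}$. The vector $v=\sum u_i^j\nabla f^j(z_{i+1})$ satisfies $\|v+h_i\|\le M\mu_i\|h_i\|$. Since $u_{i+1}$ minimizes the quadratic $\Phi(\cdot,z_{i+1})$ on $U_{I_{i+1}}$,

3.5 $$\varphi_{i+1}+\tfrac12\|v+h_{i+1}\|^2\le\Phi(u_i,z_{i+1})\le\varphi_i+C\mu_it_i.$$

The blocking constraint $b$ satisfies $\langle\nabla f^b(z_{i+1}),h_i\rangle\ge\varepsilon/\mu_i$ by convexity, and $\langle\nabla f^b(z_{i+1}),h_{i+1}\rangle\le0$ by (2.7). Hence $\|h_{i+1}-h_i\|\ge c\varepsilon/\mu_i$. Because $\|v+h_i\|^2\le M\mu_it_i$, (3.5) yields
$$c\,\varepsilon^2\mu_i^{-2}\le\varphi_i-\varphi_{i+1}+C\mu_i\varepsilon^q.$$
Sum this over a run of $N$ consecutive such steps. By Lemma (3.3), $\sum\mu_i^{-2}\le C\varepsilon^{q-2}$, and Hölder's inequality gives
$$N\le\Big(\sum\mu_i\Big)^{2/3}\Big(\sum\mu_i^{-2}\Big)^{1/3}\le C\varepsilon^{-(2-q)/3}.$$
A stage consists of at most $C$ runs and $C$ other steps, so we may take $\nu=(2-q)/3$. ¤

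The next proof must also cover $q=1$, where $u_i$ need not remain admissible. It uses a weighted sum of slacks in place of $\varphi$.

**3.6 Theorem.** If $1\le q<2$ and the problem is regular, then $\Delta_i=O(i^{-p})$ for every $p<4q/(2-q)$.

*Proof:* Fix a stage and put $T=\kappa\varepsilon^{(2-q)/4}$ and $\delta=\varepsilon^{(2+q)/4}$. The number $\kappa\in(0,1]$ will be chosen below, and until then the constants do not depend on it.

A *window* is a run of slow steps $i_0\le i<i_1$, with $i_1$ still in the stage, such that $\sum\mu_i\le T$. Associate with it the sets
$$J=\bigcup_{i_0\le i\le i_1}I_i,\qquad J'=J\setminus\bigcap_{i_0\le i<i_1}I_i.$$
Every blocking constraint lies in $J'$, and $J'\cap I^+=\emptyset$. By Lemma (3.3), the stage splits into at most $C/T$ windows and $C/T$ single steps. It therefore suffices to show that a window has at most $(C\log(1/\varepsilon))^m$ steps.

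Within a window, $\|z_i-z_{i_0}\|\le CT\varepsilon^{q/2}\le C\delta$. Let $u_*,h_*,t_*$ satisfy (2.7) for $(z_{i_0},J)$. Put
$$e_i=\|u_i-u_*\|,\qquad r_i^j=s_j(z_i)-t_i-\langle\nabla f^j(z_i),h_i\rangle=\frac{\partial\Phi}{\partial u^j}(u_i,z_i)-t_i,$$
and define $r_*$ in the same way. By (2.7), $\langle u_i,r_i\rangle=\langle u_*,r_*\rangle=0$ and $\langle u_i,r_*\rangle\ge0$. So (3.2) gives

3.7 $$ce_i^2\le\langle u_i-u_*,r_i-r_*\rangle+C\delta e_i\le-\langle u_*,r_i\rangle+C\delta e_i.$$

For $j\in J$ we have $\langle\nabla f^j(z_{i_0}),h_*\rangle\le s_j(z_{i_0})\le\varepsilon+C\delta\le C\delta$. Hence
$$s_j(z_i)-s_j(z_{i+1})\le\mu_i\langle\nabla f^j(z_{i+1}),h_i\rangle\le C\mu_i(e_i+\delta).$$
Applied to the blocking constraint, this gives $e_i+\delta\ge c\varepsilon/T=c\delta/\kappa$. For small $\kappa$ we conclude that

3.8 $$\delta\le C\kappa e_i,\qquad\mu_ie_i\ge c\varepsilon,\qquad s_j(z_i)-s_j(z_{i+1})\le C\mu_ie_i\quad(j\in J).$$

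Now let $\Psi_i=\sum_{j\in J'}u_*^js_j(z_i)$. By (3.2) and Lemma (2.9), $u_*^j\le C\varepsilon^{q/2}$ for $j\in J'$. Also $r_i^j\ge0$ for $j\in(J\setminus J')\cup\{0\}$. Convexity therefore gives
$$\Psi_{i+1}-\Psi_i\le\mu_i\sum_{j\in J'}u_*^j(r_i^j+t_i)\le\mu_i\big(\langle u_*,r_i\rangle+C\varepsilon^{3q/2}\big).$$
Since $q\ge1$, we have $\varepsilon^{3q/2}\le\delta^2$. By (3.7) and (3.8), we can fix $\kappa$ so small that

3.9 $$\Psi_i-\Psi_{i+1}\ge c\mu_ie_i^2\ge c\varepsilon^2.$$

Working from the left, cut the window into *rounds*, each a shortest subwindow with the same set $J'$, and a remainder with a smaller set. For a round beginning at $k$, choose $j\in J'$ with $u_*^js_j(z_k)\ge\Psi_k/m$. At the steps of the round with $j\notin I_i$ we have $e_i\ge u_*^j$.

The sum of $\mu_ie_i$ over these steps is at least $cs_j(z_k)$, by (3.8). Indeed, if $s_j(z_k)\le2\varepsilon$, one such step is enough. Otherwise $s_j$ loses half its value during the steps before $j$ first belongs to $I_i$.

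Thus, by (3.9), each round removes a fixed fraction of $\Psi$. Since $c\varepsilon^2\le\Psi_k\le C$ at the start of a round, there are at most $C\log(1/\varepsilon)$ rounds. A round without its last step is a window with a smaller set $J'$, and a window with $J'=\emptyset$ has no steps. Induction on the cardinality of $J'$ completes the proof. ¤

*Comment:* If the problem is regular and $I^+=\hat I$, then eventually no constraint is available to block a slow step. The stages then have bounded length, and convergence is R-linear for every $q\ge1$. Our examples must therefore violate either regularity or strict complementarity.

## 4. TWO EXAMPLES WITH PRESCRIBED ITERATES

All our examples contain two variables $y,w$ and the constraints
$$y-w\le0,\qquad-y-w\le0,$$
which we call the *walls*. When $y\ne0$, the *near* wall has slack $w-|y|$ and the *far* wall has slack $w+|y|$. In this section the iterates have coordinates

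4.1 $$x_i=i^{-p/2},\qquad w_i=x_i^{2/q},\qquad y_i=(-1)^iw_i.$$

We number them from a large index $N$, which does not affect the rate. Put $r_i=x_i/i$.

**4.2 Lemma.** Let $z_i\to0$ have $x$-coordinate $x_i$, and let $v_i=o(r_i)$ be vectors. There are $C^2$ functions $\pi_N$ such that $\pi_N(0)=0$, $\nabla\pi_N(0)=0$,
$$\pi_N(z_i)=0,\qquad\nabla\pi_N(z_i)=v_i\qquad(i\ge N),$$
and $\sup\|\nabla^2\pi_N\|\to0$ as $N\to\infty$.

*Proof:* For small $c$, the balls with centers $z_i$ and radii $cr_i$ are disjoint and miss the origin. Let $\chi$ be smooth, supported in the unit ball, and equal to one near $0$. The functions $\langle v_i,z-z_i\rangle\,\chi((z-z_i)/(cr_i))$ have disjoint supports and $C^2$ norms $O(\|v_i\|/r_i)=o(1)$. Take their sum over $i\ge N$. ¤

**4.3 Theorem.** Let $1\le q<2$ and $p>4q/(2-q)$. There is a regular problem in $\mathbb R^3$, with two affine constraints and satisfying (2.2), and a starting point, for which $\Delta_i\ge ci^{-p}$ for all $i\ge1$.

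*Proof:* Take $z=(x,y,w)$, with the walls as the only constraints. Put $\mu_i=1-x_{i+1}/x_i\sim p/(2i)$ and $h_i=(z_{i+1}-z_i)/\mu_i$. Then $h_i+z_i=O(iw_i)$, which is $o(r_i)$ by the choice of $p$.

Lemma (4.2) provides $f^0=\frac12\|z\|^2+\pi_N$ with $\nabla f^0(z_i)=-h_i$. For large $N$ its Hessian has eigenvalues in $[\frac12,2]$. The problem is then regular, satisfies (2.2), and has $\hat z=0$.

At $z_i$ the near wall has slack zero, and this slack grows along $h_i$ at the rate $2w_{i+1}/\mu_i\ge\|h_i\|^2$. So when $I$ consists of that wall, (2.7) holds with $u^0=1$, and $\varphi=\frac12\|h_i\|^2\le x_i^2$. Every trial set contains the near wall. Hence the accepted tolerance satisfies $\varepsilon_i\le x_i^{2/q}=w_i$, and the far wall is excluded.

The algorithm therefore uses $h_i$. The cost decreases along $h_i$ for $\mu<\frac12$, so the step ends on the far wall, at $z_{i+1}$. Finally, $\Delta_i\ge\frac12x_i^2$. ¤

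Without regularity, two nearly parallel constraints allow a perturbation of the data to move the direction by its square root. The same phenomenon makes the multiobjective steepest descent direction only Hölder continuous, with exponent $\frac12$ (Svaiter [7]). It permits a faster zigzag.

**4.4 Theorem.** Let $1<q<2$ and $p>3q/(2-q)$, and let $\beta,\bar\varepsilon$ be given. There is a problem in $\mathbb R^4$, with four constraints and satisfying (2.2), and a starting point, for which $\Delta_i\ge ci^{-p}$ for all $i\ge1$.

*Proof:* Take $z=(\xi,x,y,w)$. Supplement (4.1) by
$$\mu_i=8\Big(1-\frac{x_{i+1}}{x_i}\Big),\qquad\xi_N=\frac{x_N^2}{8},\qquad\xi_{i+1}=\xi_i-\frac{\mu_i}{2}\Big(\xi_i-\frac{x_i^2}{16}\Big),$$
and put $h_i=(z_{i+1}-z_i)/\mu_i$. The ratio $k=\xi_i/x_i^2$ is updated by the increasing map
$$k\mapsto\frac{k-\frac12\mu_i(k-\frac1{16})}{(1-\mu_i/8)^2}.$$
Evaluation at the end points shows that it stays in $[\frac1{10},\frac18]$.

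Let $\gamma=2/q-2/p$ and $G_i=x_i^\gamma/p=iw_i/p$. The hypothesis on $p$ says that $\gamma>1+1/p$, and it implies $p>3$. Consequently

4.5 $$G_i^2=o(r_ix_i),\qquad G_i=o(x_i),\qquad w_i+x_i^2=o(r_i).$$

The function $y\|z\|^\gamma/p$ is homogeneous of degree greater than two. After multiplying it by a cutoff of small fixed radius, we obtain a $C^2$ function $R$ which agrees with it near $0$ and has $\|\nabla^2R\|\le\frac1{32}$. Put
$$F^0=\xi+\tfrac1{16}\|z\|^2,\qquad F^\pm=-\xi+\tfrac1{16}\|z\|^2\pm R(z).$$
Let $\sigma=(-1)^i$, and note that $\mu_i=(4p/i)(1+O(1/i))$. Up to errors $o(r_i)$,
$$\nabla F^0(z_i)=(1,\tfrac{x_i}8,0,0),\quad\nabla F^\pm(z_i)=(-1,\tfrac{x_i}8,\pm G_i,0),\quad h_i=(0,-\tfrac{x_i}8,-\tfrac{\sigma G_i}2,0).$$
The first two components of $h_i$ are exactly $-\frac12(\xi_i-x_i^2/16)$ and $-x_i/8$. Since $F^\pm-F^0=-2\xi\pm R$, (4.5) gives
$$E_i^\pm:=F^\pm(z_i)+\langle\nabla F^\pm(z_i)-\nabla F^0(z_i),h_i\rangle=o(r_ix_i).$$

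We make two corrections to the gradients at $z_i$. First add $8E_i^\pm/x_i$ to the $x$-component of $\nabla F^\pm(z_i)$, which makes $E_i^\pm$ vanish. Then add one common vector to all three gradients, so that those with indices $0$ and $\sigma$ have mean $-h_i$. Both corrections are $o(r_i)$. Lemma (4.2) realizes them by functions $f^0,f^\pm$, without changing the values at the $z_i$.

Minimize $f^0$ subject to $f^\pm\le0$ and the walls. For large $N$ the three functions are strongly convex, with Hessians of norm at most one. The origin is the solution, since $f^\pm(0)=0$ and $\nabla f^0(0)+\nabla f^+(0)=0$. Small positive multiples of $(1,0,0,1)$ are strictly feasible. Also $0<s_\pm(z_i)\le x_i^2/8$.

Let $I$ consist of $+$, $-$ and the near wall. Then $h_i$ satisfies (2.7) with $u^0=u^\sigma=\frac12$; the inequality for the wall holds as in (4.3), because $t=O(x_i^2)$. This gives $x_i^2/128\le\varphi(z_i,I)\le x_i^2$.

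Every tolerance in $[x_i^2,(x_i^2/128)^{1/q}]$ therefore produces the set $I$ and is accepted. Since $q>1$, for large $N$ the ratio of these end points exceeds $1/\beta$, and $\bar\varepsilon\ge x_N^2$. By induction, $\varepsilon_i\ge x_i^2$ for all $i$. Thus $I_i\supset I$, so that $\varepsilon_i\le w_i$ and $I_i=I$.

The step ends on the far wall, at $z_{i+1}$, and $\Delta_i\ge\xi_i\ge x_i^2/10$. ¤

## 5. A QUADRATIC EXAMPLE FOR $q=1$

In this section $q=1$. We shall use two constraints whose slacks lie on opposite sides of $\varepsilon$ and change places at each step. This continues for as long as their mean stays very close to $\varepsilon$, and we choose the data so that the drift of the mean vanishes to high order.

Fix $d\ge2$. Let $H$ be the $d\times d$ tridiagonal matrix with diagonal entries $3$ and adjacent entries $1$. Let $E$ be the identity matrix and $e$ the first unit vector. Then $H\succeq E$, $\langle e,He\rangle=3$ and $\|He\|^2=10$.

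The vectors $e,He,\dots,H^{d-1}e$ are independent. We can therefore choose $g\in\mathbb R^d$ so that $\langle g,\exp(-\tau H)e\rangle$ and $(\|H\exp(-\tau H)e\|^2-6)^{1/2}$ have the same derivatives of orders $0,\dots,d-1$ at $\tau=0$. In particular $\langle g,e\rangle=2$. The function
$$B(\tau)=\|H\exp(-\tau H)e\|^2-\langle g,\exp(-\tau H)e\rangle^2-6$$
is analytic, is $O(\tau^d)$ at zero, and tends to $-6$ at infinity. Hence, for some $\kappa\ne0$ and some integer $k\ge d+1$,

5.1 $$\int_0^\tau B=\kappa\tau^k(1+O(\tau)).$$

Choose $\alpha\in\sqrt2+\mathbb N$ so large that $\rho=\beta^{\alpha/2}\le1/30$. Put
$$a=\frac{30}{1+\rho},\qquad D=a\operatorname{diag}(\rho,\rho^3,\dots,\rho^3),\qquad A=2H-D,\qquad K=\frac{200}{\rho^2}.$$
For $z=(\xi,X,y,w)\in\mathbb R^{d+3}$, define

5.2 $$\begin{aligned}f^0&=\xi+\tfrac12\xi^2+\tfrac12\langle X,DX\rangle+\tfrac a2(1-\rho^3)y^2+\tfrac a2(1-\rho^2)w^2,\\ f^1&=-\xi+\tfrac a2\|X\|^2,\\ f^\pm&=-\xi+\tfrac12\langle X,AX\rangle+2\|g\|^2y^2\pm2y\langle g,X\rangle.\end{aligned}$$

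We minimize $f^0$ subject to $f^1\le0$, $f^\pm\le0$ and the walls. Since $A\succeq E$, the functions $f^\pm$ are convex. The point $(1,0,0,1)$ is strictly feasible, $f^0$ is strongly convex, and $\hat z=0$. Thus (2.2) holds.

Write $X=(x,X')$ with $x\in\mathbb R$, and put $\Gamma=\langle g,X\rangle$ and $S=\frac12(s_++s_-)$. The smaller and the larger of $s_\pm$ are
$$s_{\min}=S-2|y\Gamma|,\qquad s_{\max}=S+2|y\Gamma|.$$
We work in the region

5.3 $$0<|x|\le\theta,\quad\|X'\|\le\theta|x|,\quad0\le s_1\le\theta x^2,\quad0<|y|\le w,\quad\tfrac12K\le w/x^2\le2K,$$

where $\theta\le\beta$ is fixed and sufficiently small. Implied constants depend only on $d$ and $\rho$. Because $\frac12(a-A_{11})=12$, we have $s_\pm=(12+O(\theta))x^2$ in this region.

**5.4 Lemma.** Let $z$ satisfy (5.3), and let $\varepsilon\ge\beta x^2$ be a trial tolerance.

(a) If $\varepsilon\ge s_{\max}$, it is rejected.

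(b) If $\varepsilon<s_{\min}$, it is accepted, and a *plain step* follows. This step ends with $s_1=0$. It multiplies $x,X',y,w$ by scalars which differ from $-\rho,-\rho^3,\rho^3,\rho^2$, respectively, by $O(x^2+s_1/x^2)$.

(c) If $s_{\min}\le\varepsilon<s_{\max}$, it is accepted, and a *crossing step* follows. This step ends on the far wall and has $c|x|\le\mu\le C|x|$. It changes $w$ and $s_1$ by $O(\mu x^2)$, and

5.5 $$X_{\rm new}=X-\mu\big(HX+O(x^2)\big),\qquad S_{\rm new}=S+\mu\big(\|HX\|^2-\Gamma^2-\tfrac12S+O(|x|^3)\big).$$

Within each of the cases (b) and (c), the new point does not depend on $\varepsilon$.

*Proof:* (a) Taking $u^0=\frac12$ and $u^\pm=\frac14$ in (2.6) gives
$$\varphi\le\tfrac12S+\tfrac12\|HX\|^2+O(x^4)=(11+O(\theta))x^2<\varepsilon.$$

In the other two cases, $I(z,\varepsilon)$ contains $1$ and does not contain the far wall. We solve (2.6) with a single constraint $j\in\{1,+,-\}$, and then check the remaining inequalities in (2.7). As a function of $u^j=1-u^0$, $\Phi$ has derivative $O(x^2)$ at $\frac12$ and second derivative at least $4$. So $u^j=\frac12+O(x^2)$, and the components $h_\xi,h_w$ are $O(x^2)$.

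(b) Take $j=1$. Then
$$h_X=-(u^0D+u^1aE)X,\qquad h_y=-u^0a(1-\rho^3)y,\qquad h_w=-u^0a(1-\rho^2)w,$$
and $t=\|h_X\|^2+O(s_1+x^4)=(225+O(\theta))x^2$. If the near wall belongs to $I(z,\varepsilon)$, its slack is at most $13x^2$. That slack then grows along $h$ at a rate of at least
$$u^0a\big[(\rho^2-\rho^3)w-13x^2\big]\ge1000x^2>t.$$
So (2.7) holds, and $\varphi\ge t/2>\varepsilon$.

Along $h$, the slack $s_1$ becomes $(1-\mu)s_1+\mu t-\frac a2\mu^2\|h_X\|^2$. Its positive root is $\mu=2/a+O(x^2+s_1/x^2)$, and substitution gives the stated factors. At this point the other four constraints hold strictly. The derivative of the cost there is at most $-(1-2\rho-O(\theta))t<0$, so the step ends there.

(c) Take for $j$ the sign of $y\Gamma$, so that $s_j=s_{\min}$. Then
$$h_X=-HX+O(x^2),\qquad h_y=-|\Gamma|\operatorname{sgn}y+O(x^2),$$
$$t=\|HX\|^2+\Gamma^2+\tfrac12S+O(|x|^3)=(20+O(\theta))x^2.$$
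The slack of the near wall grows at a rate of order $|x|$, which exceeds $t$. For constraint $1$,
$$\langle\nabla f^1,h\rangle=t+\langle\nabla f^0+\nabla f^1,h\rangle=t-\langle(D+aE)X,HX\rangle+O(|x|^3).$$
This equals $(-70+O(\theta))x^2$, which is less than $-t$. So (2.7) holds, and $\varphi=(13+O(\theta))x^2>\varepsilon$.

The far wall is reached at a value of $\mu$ of exact order $|x|$, so the step is short. Up to that value, $s_1$ and $s_\pm$ change by $O(\mu x^2)$, and hence $s_\pm$ stay positive. By Lemma (2.8), the far wall blocks the step.

Finally, since $S=s_j+2|y\Gamma|$, the derivative of $S$ along $h$ is $t-s_j-2\Gamma^2+O(|x|^3)$. The second order term is $O(\mu^2x^2)$, and (5.5) follows. ¤

Call a point of (5.3) *ready* if
$$s_1=0,\qquad\|X'\|\le x^2,\qquad|y|\le w/2,\qquad\tfrac23K\le w/x^2\le\tfrac32K.$$

**5.6 Lemma.** Suppose that the algorithm accepts $\varepsilon\in[s_{\min},s_{\max})$ at a ready point with $|x|$ sufficiently small. Then it makes a run of at least $c|x|^{1/k-1}$ crossing steps, with $\sum\mu=O(|x|^{1/k})$, followed by a plain step. Until that plain step is taken, (5.3) holds and the tolerance satisfies the lower bound required in Lemma (5.4).

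*Proof:* Let $x,w_0,S_0$ be the values at the ready point, and let $\tau$ be the sum of the step lengths used since. We have $\varepsilon=12x^2+O(|x|^3)$. Also $S-\varepsilon=O(|x|^3)$ wherever a crossing step is taken with this tolerance.

While such steps continue and $\tau$ is below a small fixed bound, Lemma (5.4c) keeps the iterates in (5.3). The first formula of (5.5) is then a perturbed Euler scheme with steps $O(|x|)$, so
$$X=x\exp(-\tau H)e+O(x^2).$$
The second formula is a Riemann sum, and gives
$$S-S_0=x^2\int_0^\tau B+O(\tau|x|^3).$$

The tolerance remains in $[s_{\min},s_{\max})$ if $|S-\varepsilon|<2|y\Gamma|$, and is outside it if $|S-\varepsilon|>2|y\Gamma|$. At the ready point, $|S_0-\varepsilon|\le(2+o(1))w_0|x|$ as $x\to0$. At the later points $|y|=w$, so that $2|y\Gamma|=(4+o(1))w_0|x|$ as long as $\tau=O(|x|^{1/k})$.

By (5.1), the run therefore continues while $|\kappa|\tau^k\le w_0/|x|$, and cannot continue once $|\kappa|\tau^k\ge7w_0/|x|$. Both $w_0/|x|$ and the step lengths have exact order $|x|$. This proves the two estimates.

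At the end of the run, either $\varepsilon<s_{\min}$, or $\varepsilon\ge s_{\max}$ and it is replaced by $\beta\varepsilon<s_{\min}$. In both cases the tolerance is at least $11\beta x^2$, and (5.4b) applies. ¤

It remains to make such runs occur infinitely often.

**5.7 Theorem.** Let $q=1$, and let $\beta$, $\bar\varepsilon$ and $d\ge2$ be given. There is a problem in $\mathbb R^{d+3}$ satisfying (2.2), with a quadratic cost, three convex quadratic constraints and two affine constraints, and a starting point, for which
$$\Delta_i\ge c\,i^{-2-2/d}\quad\text{for infinitely many }i.$$

*Proof:* For $\omega>0$, replacing every $f^j$ by $\omega^2f^j(\cdot/\omega)$, $z_0$ by $\omega z_0$ and $\bar\varepsilon$ by $\omega^2\bar\varepsilon$ multiplies all the iterates by $\omega$. It is therefore enough to find one suitable $\bar\varepsilon$ for (5.2).

Start at $X=x_0e$, $w=Kx_0^2$, $y=w/2$, $s_1=0$, with $x_0>0$ small and $\bar\varepsilon\ge s_{\max}(z_0)$. We shall use only plain steps, and runs which start at ready points.

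A plain step at least halves each of $|x|$, $\|X'\|/x^2$ and $|y|/w$. A run together with the plain step after it changes $w/x^2$ by a factor $1+O(|x|^{1/k})$, and so does any other plain step. The product of these factors is as close to one as we please when $x_0$ is small. Thus (5.3) and the last condition for readiness persist.

Define the *phase* of a positive number by $\vartheta(\varepsilon)=\log\varepsilon/\log\beta \pmod 1$. Let $W(z)=\vartheta([s_{\min},s_{\max}))$, an arc of positive length.

At $z_0$, and at each point reached by a plain step, the accepted tolerance is the largest member of $\bar\varepsilon\beta^{\mathbb Z}$ below $s_{\max}$. This follows by induction from Lemma (5.4). Indeed, before a plain step the tolerance is at least $\beta x^2$, while the new $s_{\max}$ is less than the old $x^2$, so that member has not been passed. It is at least $\beta s_{\max}$, so it is accepted. Consequently, the next step is a crossing step exactly when $\vartheta(\bar\varepsilon)\in W(z)$.

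Suppose that all phases in an open arc $V$ produce the same iterates up to a ready point $z$, with coordinate $x$, and that $V\subset W(z)$. We can arrange this initially with $z=z_0$. The length of the ensuing run is decided by finitely many comparisons of $\varepsilon$ with fixed numbers. After shrinking $V$, the run is therefore the same for all phases in $V$.

Let $z^1,z^2,\dots$ be the points obtained from the end of the run by taking only plain steps. Their $x$-coordinates have squares $x^2\rho^{2l}(1+O(|x|^{1/k}))$, and the last factor converges as $l\to\infty$. Moreover, at these points the ratio of $\|X'\|$ to the absolute value of the $x$-coordinate is $O(|x|^{1/k})$ and tends to zero. Since $\vartheta(\rho^2)=\sqrt2\pmod1$, we obtain two facts:

(i) $W(z^l)$ lies within $O(|x|^{1/k})$ of $\vartheta(12x^2)+l\sqrt2$, uniformly in $l$;

(ii) the arcs $W(z^l)-l\sqrt2$ converge to a point.

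By (ii) and the density of the multiples of $\sqrt2$ modulo one, there is a first $l$ for which $W(z^l)$ meets $V$. The arc $V$ lies within $O(|x|)$ of $\vartheta(12x^2)$, and $l\sqrt2$ is at distance at least $1/(4l)$ from the integers. Hence (i) forces $l\ge c|x|^{-1/k}$. Only $O(\log(1/|x|))$ plain steps are needed to restore readiness, so $z^l$ is ready.

By the minimality of $l$, the algorithm does reach $z^l$ for every phase in $V$. Choose an open arc with closure in $V\cap W(z^l)$, and repeat the construction.

The nested arcs have a common point. Choose $\bar\varepsilon\ge s_{\max}(z_0)$ with this phase. Then infinitely many runs occur. At the end of each, $i\ge c|x|^{1/k-1}$, and so
$$\Delta_i\ge\xi\ge cx^2\ge c\,i^{-2k/(k-1)}\ge c\,i^{-2-2/d}.$$
This completes the proof. ¤

## 6. CONCLUSION

For $q\ge1$, the method PP2 converges R-linearly on every problem satisfying (2.2) if and only if $q\ge2$. Among the integer values allowed in [6], the choice $q=1$ loses linear convergence even for quadratic data, and the exponent in its bound $O(i^{-2})$ cannot be increased.

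By Lemma (2.9), the choice $q=2$ keeps $\varepsilon_i$ above a multiple of $\|z_i-\hat z\|$. This is akin to the requirement, in the identification technique of Facchinei, Fischer and Kanzow [3], that the tolerance dominate the distance to the solution. Theorem (2.5) measures what is lost with the smaller tolerances allowed by $q<2$.

Two questions remain. The examples of Section 4 are only $C^2$ at the solution, and smoother data may have better exponents in the cases which they cover. The example of Section 5 depends on a special relation between $\bar\varepsilon$ and the starting point, and we have not determined the exponent for $q=1$ in a fixed dimension or for almost all initial data.

## REFERENCES

[1] CANON, M. D. and C. D. CULLUM, "A Tight Upper Bound on the Rate of Convergence of the Frank–Wolfe Algorithm," SIAM J. Control, 6, pp. 509–516, 1968.

[2] CHANEY, R. W., "On the Rate of Convergence of Some Feasible Direction Algorithms," J. Optim. Theory Appl., 20, 1976.

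[3] FACCHINEI, F., A. FISCHER and C. KANZOW, "On the Accurate Identification of Active Constraints," SIAM J. Optim., 9, pp. 14–32, 1998.

[4] HALBEY, J., D. DEZA, M. ZIMMER, C. ROUX, B. STELLATO and S. POKUTTA, "Lower Bounds for Frank-Wolfe on Strongly Convex Sets," arXiv:2602.04378, 2026.

[5] PIRONNEAU, O. and E. POLAK, "On the Rate of Convergence of Certain Methods of Centers," Memorandum ERL-M296, University of California, Berkeley, 1971.

[6] PIRONNEAU, O. and E. POLAK, "Rate of Convergence of a Class of Methods of Feasible Directions," Memorandum ERL-M301, University of California, Berkeley, 1971.

[7] SVAITER, B. F., "Hölder Continuity of the Steepest Descent Direction for Multiobjective Optimization," arXiv:1802.01402, 2018.

[8] WOLFE, P., "On the Convergence of Gradient Methods under Constraint," IBM J. Res. Develop., 16, pp. 407–411, 1972.

[9] ZOUTENDIJK, G., Methods of Feasible Directions, Elsevier, Amsterdam, 1960.
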